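# The Dummy Cost of Privacy Amplification with Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Random check-ins (Balle et al., 2020) amplify the privacy of locally randomized updates even when each of $n$ clients is available for only $m$ time steps. The sliding-window protocol also hides whether a client took part. However, it spends a constant fraction of its steps on dummy updates and loses a constant fraction of its clients. We determine how far this waste can be reduced. Suppose every client must be served within her window, and $\varepsilon_0$-DP reports must yield $(\varepsilon,\delta)$-DP under addition or removal of a client. Under steady traffic and mild conditions on the parameters, the optimal expected number of dummies is

$$\Theta\left(\frac{\log(1/\delta)}{\varepsilon}+\frac{(e^{\varepsilon_0}-1)^2}{e^{\varepsilon_0}}\cdot\frac{n\log^2(1/\delta)}{\varepsilon^3m^2}\right).$$

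The lower bound holds for every scheduling strategy of a trusted server. For $\varepsilon_0\ge1$ it is attained by a random check-in into one of two slots, while for small $\varepsilon_0$ independent check-ins are suboptimal. The $n/m^2$ law persists if clients may be discarded. With polylogarithmic waste the mean waiting time can be polylogarithmic, but some clients must wait about $\sqrt n$ steps.

## 1 Introduction

Devices in federated learning come online at different times and stay only briefly. A server therefore cannot shuffle the whole population, as amplification by shuffling requires [9, 10]. Balle, Kairouz, McMahan, Thakkar and Thakurta [1] addressed this with random check-ins. In their sliding-window protocol, client $k$ wakes up at time $k$ and volunteers for a random step among the next $m$. At each step the server uses one volunteer, or a dummy gradient if there is none. Privacy is amplified by a factor of order $1/\sqrt m$ [1, Theorem 4.3], at the price of about $(n-m+1)/e$ dummy updates [1, Proposition 4.4] and a similar number of discarded clients.

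Balle et al. identify the number of dummies as a quantity to minimize. They remove dummies altogether when all clients share one window, but give no such variant for sliding windows. We ask how few dummies suffice there.

The answer depends on what is protected. The guarantees in [1] are stated for replacing one record, with the set of participants fixed. For that notion, shuffling each group of $m$ consecutive clients needs no dummies. The sliding-window protocol provides more, since it also hides whether a client showed up (Proposition 2.3). This is the natural guarantee when the population is unknown, and it is the one we preserve.

Two existing techniques suggest different answers. Padding the count of each window separately uses on the order of $n/m$ dummies. A queue driven by a private counter hides all the counts with almost none. For constant privacy parameters, we show that the truth is $n/m^2$ up to logarithms. The queue alone fails because *the reports reveal how long clients have waited*. The observer sees departures and can estimate the backlog from the reports, and these two quantities add up to the arrivals.

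**Contributions**

1. We give a protocol that serves every client in her window with $\widetilde O(1+n/m^2)$ dummies (Theorem 3.1).
2. We prove a lower bound for all schedulers that matches it up to a universal constant, simultaneously in $n,m,\varepsilon_0,\varepsilon$ and $\delta$ (Theorem 3.2).
3. We find the price of letting clients choose their slots independently. It is a constant for $\varepsilon_0\ge1$, and a factor $\Theta(1/\varepsilon_0^2)$ in the main term for $\varepsilon_0\le1$ (Theorem 4.1).
4. We extend the lower bound to servers that discard clients or serve them late (Theorem 4.2). With polylogarithmic waste, the mean wait can be polylogarithmic, but every higher moment is polynomial in $n$ (Corollary 4.4).

**Related work** The closest work after [1] is by Feldman, McMillan and Talwar [11]. They use dummies to mask observable batch sizes under Poisson sampling and random allocation [12]. Their clients are available throughout, and each batch receives an independent number of dummies. Padding a single count is known to cost $\Theta(\varepsilon^{-1}\log(\varepsilon/\delta))$ dummies; see [2] and the discussion in [11]. This accounts for the first term of our bound. Trade-offs between latency and cover traffic also appear in anonymous communication [5], where the goal is sender anonymity and messages are not locally randomized. We know of no earlier upper or lower bound with the $n/m^2$ dependence.

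Our proofs build on several earlier ideas. Independently delayed clients form a perturbed lattice, in which a deleted point can be detected with a tent-shaped linear statistic [14, 16]. We correct this statistic using the reports, so that it works for arbitrarily dependent delays. Our protocol combines the clone decomposition of [10] with either a chain of shifted binomials, as in Peres and Sly [16, Section 3], or the tree counter [4, 8]. Releasing a buffer according to a private counter comes from differentially oblivious compaction [3].

## 2 Background and Problem Formulation

**Differential Privacy** A data set is a vector $D\in(\mathcal D\cup\{\bot\})^n$, where $d_k=\bot$ means that client $k$ is absent. Its *roster* is the set of present clients. Two data sets are neighbors if one is obtained from the other by making one client absent. We write $P\approx_{(\varepsilon,\delta)}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

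**Definition 2.1** (Differential privacy [6, 7]). An algorithm is $(\varepsilon,\delta)$-DP if its output laws $P,Q$ on any two neighbors satisfy $P\approx_{(\varepsilon,\delta)}Q$.

An adaptive $\varepsilon_0$-DP local randomizer maps a record and the public history to a report. For every history, its output laws on any two records in $\mathcal D$ are $(\varepsilon_0,0)$-close. For $\varepsilon_0>0$ we write

$$\ell=\ln(1/\delta),\qquad \chi=\frac{(e^{\varepsilon_0}-1)^2}{e^{\varepsilon_0}}.$$

Thus $\chi=\Theta(\varepsilon_0^2)$ for $\varepsilon_0\le1$, and $\chi=\Theta(e^{\varepsilon_0})$ for $\varepsilon_0\ge1$. Throughout, $c$ is a sufficiently small universal constant, and $C$ is a sufficiently large one chosen after $c$. We assume

$$0<\varepsilon\le1,\qquad 0<\delta\le\min\{1/n,\ \varepsilon^2,\ 10^{-7}\},\qquad C\left(\frac{\chi\ell}{\varepsilon^2}+\frac{\ell}{\varepsilon}\right)\le m\le n.\tag{1}$$

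The quantity $\chi\ell/\varepsilon^2$ is the crowd size that appears in amplification by shuffling [10].

**Problem Setup** As in [1], client $k$ is available during the window $\{k,\dots,k+m-1\}$. At each time step, a trusted *scheduler* issues any finite number of requests. A request goes either to an available client who has not yet been served, or to a *dummy* holding a fixed record $d_0\in\mathcal D$, such as one with zero gradient. The local randomizer is applied to the record, and the report and its time are appended to the public transcript. The source of the report stays secret.

A scheduler may use private randomness, earlier reports, and advance knowledge of the roster. It is *lossless* if it always serves every present client.

**Definition 2.2** (Dummy cost). A scheduler is *amplifying* if its transcript is $(\varepsilon,\delta)$-DP for every adaptive $\varepsilon_0$-DP local randomizer. A roster is *busy* if any $m$ consecutive clients include at most $m/8$ absentees. The *dummy cost* of a scheduler is the supremum of its expected number of dummies over all such randomizers and all data sets with busy rosters.

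Privacy is required on all rosters. Cost is measured on busy ones because, in an empty stretch, only dummies can provide cover.

**Proposition 2.3** (Sliding windows hide participation). *Under (1), the sliding-window protocol $\mathcal A_{sldw}$ of [1] is amplifying.*

Appendix A contains complete proofs of all results.

## 3 Serving Every Client with Few Dummies

### 3.1 Random Check-Ins with Carries

The protocol forms large batches and carries a random number of clients from each batch to the next. Under steady traffic it adds dummies only once in every $K$ batches.

Let $b=\lfloor m/8\rfloor$, $\varepsilon'=\varepsilon/3$ and $\delta'=\delta/20$. Let $\mathrm{Geo}(u)$ be the law on $\mathbb Z$ with mass proportional to $e^{-u|z|}$. Split $[n]$ into consecutive *blocks* with lengths in $[m/4,m/2]$. Group the blocks into *epochs* of $K$ blocks, with the last epoch possibly shorter.

> **Algorithm 1: $\mathcal A_{carry}$, one epoch with blocks $1,\dots,q$.**
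>
> Start with an empty list. Draw $\widetilde w=\lceil\ln(1/\delta')/\varepsilon'\rceil+\zeta$ with $\zeta\sim\mathrm{Geo}(\varepsilon')$, and set $w=\max\{0,\widetilde w\}$. At the last time step of block $i$:
>
> 1. Take the present clients of the block. If there are fewer than $b$, pad them to $b$ with dummies. Append the resulting $\lambda_i$ members to the list in uniformly random order.
> 2. If $i<q$, remove members from the front of the list until $c_i$ remain. If $i=q$, append $w$ dummies and remove everyone.
> 3. Serve the removed members, called batch $i$, in a fresh uniformly random order.

We use two rules for the carries $c_i$.

*Coin carries.* Draw $c_i\sim\mathrm{Bin}(\lambda_i,1/2)$ independently. Equivalently, each member of block $i<q$ tosses a coin on waking and books the end of block $i$ or of block $i+1$. This is a random check-in with two slots in the sense of [1, Definition 3.1].

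*Tree carries.* Let $r=\lfloor\log_2n\rfloor+1$ and $\Delta=\lceil24r\ell/\varepsilon\rceil$. Give each dyadic interval $J$ of length at most $n$ an independent $\zeta_J\sim\mathrm{Geo}(\varepsilon'/r)$. Set $\widetilde c_i=\Delta+\sum_J\zeta_J$, summing over the binary decomposition of $\{1,\dots,i\}$. Obtain $c_i$ by clipping $\widetilde c_i$ to $[0,2\Delta]$.

Neither rule looks at the reports or at future arrivals.

### 3.2 Privacy Analysis

**Theorem 3.1** (Amplification with few dummies). *Assume (1), and let $K=\lfloor c\varepsilon^2m/(\chi\ell)\rfloor$. Algorithm 1 is lossless and amplifying, with dummy cost*

$$O\left(\frac\ell\varepsilon+\frac{\chi n\ell^2}{\varepsilon^3m^2}\right),$$

*in each of the following cases:*

- *(a) it uses coin carries and $\varepsilon_0\ge1$;*
- *(b) it uses tree carries and $m\ge C\ell\log(n)/\varepsilon$.*

**Remark 1** Once $m$ reaches order $\sqrt{\chi n\ell}/\varepsilon$, the whole run needs, up to a constant, no more dummies than padding a single count.

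**Proof Sketch for Theorem 3.1** Add one client to the data set. Compensate by raising every later carry in her epoch by one and lowering $w$ by one. All batch sizes are then unchanged, and the altered carries are nearly as likely as the original ones. The added client displaces one member into the next batch, who displaces another, and so on until a dummy is displaced. At most $K$ shuffled batches change, each in one member. Together they cost $O(\sqrt{K\chi\ell/m})$ in privacy, which determines $K$.

### 3.3 A Matching Lower Bound

**Theorem 3.2** (Dummy cost of any scheduler). *Under (1), every lossless amplifying scheduler has dummy cost*

$$\Omega\left(\frac\ell\varepsilon+\frac{\chi n\ell^2}{\varepsilon^3m^2}\right).$$

*This holds even if privacy is required only for binary randomized response, and the observer sees only the number and the sum of the reports at each step.*

**Remark 2** Other informative randomizers face the same obstruction when individual reports are visible. Suppose that, for a fixed randomizer, the reports on some record and on $d_0$ are at total variation distance $\tau$. The observer can post-process each report into a sign with mean $\pm\tau/2$. This is randomized response with $\chi=\Theta(\tau^2)$, so the attack also applies to Gaussian noise.

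**Comparison to Existing Techniques** Table 1 compares the bounds on busy rosters. For constant $\varepsilon_0$ and $\varepsilon$, the main term improves on padding every window by a factor of order $m/\ell$.

| Scheduler | Expected dummies | Clients lost |
|---|---|---|
| $\mathcal A_{sldw}$ [1] | $\Theta(n)$ | $\Theta(n)$ |
| Padding each window separately, with noise as in [2, 11] | $\Theta(n\ell/(\varepsilon m))$ | $0$ |
| Algorithm 1 (Theorem 3.1) | $O(\ell/\varepsilon+\chi n\ell^2/(\varepsilon^3m^2))$ | $0$ |
| Any lossless scheduler (Theorem 3.2) | $\Omega(\ell/\varepsilon+\chi n\ell^2/(\varepsilon^3m^2))$ | $0$ |

*Table 1: The cost of hiding participation with windows of length $m\le n/2$.*

**Proof Sketch for Theorem 3.2** Cut time into periods of length $m$, and let each client's record be the parity of her period. A client is served in her own period or the next one, and her record says which. The reports of each period therefore estimate the backlog it inherited, with variance $O(m/\chi)$.

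Adding the observed departures gives an estimate of the cumulative arrivals. This is the accounting behind Little's law [15]. In the absence of dummies the estimate is unbiased, whatever the scheduler does.

A group of $s$ absentees lowers the arrival curve permanently. Comparing averages over the $L$ periods before and after the group detects it with error probability $\exp(-\Omega(\chi s^2L/m))$, unless dummies fill the gap. Group privacy forbids error probability $\delta$ when $s\approx\ell/(4\varepsilon)$. Hence $\Omega(\ell/\varepsilon)$ dummies are needed in every $O(\varepsilon^2m/(\chi\ell))$ periods.

## 4 Variations: Independent Check-Ins, and Soft Windows

We first restrict the scheduler to choices made by the clients. We then give it more freedom.

### 4.1 The Price of Independent Check-Ins

In a *check-in scheduler*, each present client independently draws a slot in her window and is served in that slot. Her distribution depends only on her index. The server may add dummies in any way.

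By Theorems 3.1(a) and 3.2, these schedulers are optimal for $\varepsilon_0\ge1$. For smaller $\varepsilon_0$ they gain nothing from the extra local noise.

**Theorem 4.1** (Dummy cost of independent check-ins). *Let $\varepsilon_0\le1$, and suppose (1) holds with $\varepsilon_0$ replaced by $1$. The optimal dummy cost of an amplifying check-in scheduler is*

$$\Theta\left(\frac\ell\varepsilon+\frac{n\ell^2}{\varepsilon^3m^2}\right).$$

### 4.2 Discarded Clients and Late Service

Now allow the scheduler to discard clients and to serve them after their windows close. The *waste* $W$ is the number of dummies plus the number of discarded clients. Let $\xi_k$ be the waiting time of client $k$, taken to be zero if she is absent or discarded.

**Theorem 4.2** (Waste or long waits). *Assume (1) and $m^2\le c\chi n/\varepsilon^2$. For every amplifying scheduler, run with binary randomized response, there is a data set on which*

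$$\mathbb E[W]=\Omega\left(\frac{\chi n}{\varepsilon^3m^2}\right)\qquad\text{or}\qquad\frac1n\,\mathbb E\sum_k\xi_k\mathbf 1[\xi_k\ge m]=\Omega\left(\frac1\varepsilon\right).$$

*In this data set, any $m$ consecutive clients include at most $1/\varepsilon$ absentees.*

With hard windows the second alternative is impossible. In this range, discarding clients therefore saves at most a factor $O(\ell^2)$.

Late service helps much more. Let $\mathcal A_{stack}$ be Algorithm 1 with tree carries and a single epoch, modified to remove members from the *back* of the list.

**Theorem 4.3** (Amplification with a stack). *Assume (1) and $m\ge C(1+\chi\ell/\varepsilon^2)\,\ell\log(n)/\varepsilon$. Then $\mathcal A_{stack}$ is amplifying, discards nobody, has dummy cost $O(\ell/\varepsilon)$, and always satisfies $\frac1n\sum_k\xi_k\le m$.*

**Corollary 4.4** (A threshold at the first moment). *Fix $\varepsilon_0>0$, $\varepsilon\in(0,1]$ and $p>1$. Let $\delta=1/n$ with $n$ large, and consider rosters with at most $1/\varepsilon$ absentees among any $\lfloor n^{1/3}\rfloor$ consecutive clients.*

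*Some amplifying scheduler has expected waste $O(\log n)$ and mean wait $O(\log^3n)$ on all these rosters. Every amplifying scheduler with polylogarithmic expected waste on them has, on some such input,*

$$\frac1n\,\mathbb E\sum_k\xi_k^p\ge\frac{n^{(p-1)/2}}{\operatorname{polylog}(n)}.$$

## 5 Conclusion

The fraction of dummy updates in sliding-window check-ins can be reduced from a constant to $\widetilde O(1/m^2+1/n)$ without losing a client, and no scheduler can reduce it further. The limit comes from timing and content together: a schedule that hides participation on its own can reveal it once locally private reports are attached.

We have not optimized constants. When clients may be discarded, the exact power of $\log(1/\delta)$ remains open. Our lower bounds concern amplification by scheduling, and do not cover servers that alter reports before publishing them.

## A Omitted Results and Proofs

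Let $\rho=(e^{\varepsilon_0}-1)/(e^{\varepsilon_0}+1)$. Direct calculation gives

$$e^{\varepsilon_0}\le\chi+2,\qquad \rho^2e^{\varepsilon_0}\le\chi,\qquad \frac\chi\rho\le\chi+2,\qquad\frac{1-\rho^2}{4\rho^2}=\frac1\chi.\tag{2}$$

We use Freedman's inequality [13] in the following form. Let $M_t$ be a martingale with $M_0=0$ and increments at most $B$ in absolute value. Let $V_t$ be the sum of the conditional variances of its first $t$ increments. Then

$$\Pr[\exists t:\ M_t\ge x\text{ and }V_t\le V]\le\exp\left(-\frac{x^2}{2(V+Bx/3)}\right).\tag{3}$$

We also use group privacy. If two data sets are joined by $s$ neighbor steps, the output laws of an $(\varepsilon,\delta)$-DP algorithm satisfy

$$P(E)\le e^{s\varepsilon}\bigl(Q(E)+s\delta\bigr).\tag{4}$$

The next two lemmas give a composed form of the clone argument of [10].

**Lemma A.1.** *Let $\beta,\varepsilon_1\in(0,1]$ and $\delta_1\in(0,1/2]$. Let $P_\pm^M$ be the law of $M$ independent signs in uniformly random order, of which one has mean $\pm\beta$ and the others are fair. If*

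$$M_1,\dots,M_K\ge\max\left\{8\ln\frac{4K}{\delta_1},\ \frac{72K\beta^2\ln(2/\delta_1)}{\varepsilon_1^2}\right\},$$

*then $\prod_iP_+^{M_i}\approx_{(\varepsilon_1,\delta_1)}\prod_iP_-^{M_i}$.*

*Proof.* Consider one factor, and let $x$ be $\beta$ times the average of its signs. The density of $P^M_\pm$ with respect to the uniform law is $1\pm x$. By symmetry and Hoeffding's inequality, $P_+^M(|x|>1/2)\le2e^{-M/8}$.

When $|x|\le1/2$, the privacy loss is $2z$, where $z=\operatorname{artanh}x$ satisfies $|z|\le2|x|$. Write $\mathbb E_0$ for expectation under the uniform law. For $\alpha\ge1$, symmetry gives

$$\mathbb E_+\left[e^{2\alpha z};\,|x|\le\tfrac12\right]=\mathbb E_0\left[\frac{\cosh((2\alpha+1)z)}{\cosh z};\,|x|\le\tfrac12\right]\le\mathbb E_0\cosh(6\alpha x)\le e^{18\alpha^2\beta^2/M}.$$

Take $\alpha=2\ln(2/\delta_1)/\varepsilon_1$. By a union bound and Markov's inequality, the total privacy loss exceeds $\varepsilon_1$ with probability at most

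$$\sum_i2e^{-M_i/8}+\exp\left(-\alpha\varepsilon_1+18\alpha^2\beta^2\sum_i\frac1{M_i}\right)\le\delta_1.$$

Negating all signs gives the other direction. ∎

**Lemma A.2.** *Let $\varepsilon_1\in(0,1]$ and $\delta_1\in(0,1/2]$. Consider two fixed sequences of batches with the same times and sizes. Suppose they agree except in at most $K$ batches, each of which has at least $h$ members and differs in one record. Serve each batch in uniformly random order with an adaptive $\varepsilon_0$-DP randomizer. The two transcripts are $(\varepsilon_1,\delta_1)$-close if, for a universal constant $C_0$,*

$$h\ge C_0\left(e^{\varepsilon_0}\ln\frac{2K}{\delta_1}+\frac{K\chi\ln(2/\delta_1)}{\varepsilon_1^2}\right).$$

*Proof.* Fix a differing batch and a history. Let $\mu,\mu'$ be the report laws of its two special records, and put

$$\nu_\pm=\frac{\mu+\mu'}2\pm\frac{\mu-\mu'}{2\rho}.$$

These are probability measures, because $|\mu-\mu'|\le\rho(\mu+\mu')$. Drawing a sign with mean $\rho$ and sampling from the corresponding $\nu_\pm$ produces $\mu$. Using mean $-\rho$ produces $\mu'$.

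The report law of any other record dominates $e^{-\varepsilon_0}(\mu+\mu')/2=e^{-\varepsilon_0}(\nu_++\nu_-)/2$. We may therefore declare each other member a *clone* with probability $e^{-\varepsilon_0}$. A clone samples from $\nu_\pm$ using a fair sign, and a non-clone samples from her residual law. The probabilities of the clone indicators and signs do not depend on the history, so all of them can be drawn in advance.

Condition on the clone indicators and on the positions of the non-clones. These have the same law in both runs. In differing batch $i$, the signs at the remaining $M_i$ positions have law $P_+^{M_i}$ in one run and $P_-^{M_i}$ in the other, with $\beta=\rho$. They are independent across batches, and both transcripts are obtained from them by the same randomized map.

Put $M=he^{-\varepsilon_0}/4$. By a Chernoff bound, every $M_i$ is at least $M$ except with probability $Ke^{-M/4}\le\delta_1/2$. By (2), $\rho^2/M\le4\chi/h$. Lemma A.1 with parameters $(\varepsilon_1,\delta_1/2)$ completes the proof. ∎

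**Proof of Proposition 2.3.** We use the usual likelihood ratio for random allocation (cf. [12]). Let $j$ be the client in question. Condition on the check-ins of the other clients, and on the record $\bar d_t$ that each step would use without $j$.

If $j$ checks in at step $t$, she replaces $\bar d_t$ with a probability $u_t\in[0,1]$ determined by the conditioning. Here $u_t=0$ for steps outside the training period. The likelihood ratio of the transcript with $j$ to the transcript without her is

$$\Lambda=1+\frac1m\sum_{t=j}^{j+m-1}u_t(\Lambda_t-1),$$

where $\Lambda_t\in[e^{-\varepsilon_0},e^{\varepsilon_0}]$ is the likelihood ratio of report $t$ under $d_j$ and $\bar d_t$, given the history.

Without $j$, each $\Lambda_t$ has conditional mean $1$. Its conditional variance is therefore at most $(e^{\varepsilon_0}-1)(1-e^{-\varepsilon_0})=\chi$. Apply (3) to both tails with $x=m\varepsilon/2$, $V=m\chi$ and $B=1+\chi$. By (1), the event $|\Lambda-1|>\varepsilon/2$ has probability at most $\delta^2$.

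Since $\Lambda\le e^{\varepsilon_0}\le m\le1/\delta$, this event has probability at most $\delta$ when $j$ is present. Outside it, $\Lambda\in[e^{-\varepsilon},e^\varepsilon]$. ∎

### A.1 Proof of Theorems 3.1 and 4.3

**Proof of Theorem 3.1.** *Deadlines and cost.* In case (b), the assumption on $m$ gives $2\Delta\le b/2$. Hence $c_i\le\lambda_i$ under both rules. Every client is then served by the end of the block after her own, which lies in her window.

On a busy roster, each block has at least $m/4-m/8\ge b$ clients, so step 1 adds no dummies. There are at most $1+4n/(mK)$ epochs, and each uses $\mathbb Ew=O(\ell/\varepsilon)$ dummies. By (1), $K\ge c\varepsilon^2m/(2\chi\ell)$. This gives the cost bound.

*A good event.* Let client $j$ be present in $D$ and absent in its neighbor $D'$. Suppose she belongs to block $i_0$ of an epoch with $q$ blocks. All other epochs can be coupled to have identical batches, and we condition on those batches.

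Let $\omega=(\widetilde c_1,\dots,\widetilde c_{q-1},\widetilde w)$ be the unclipped values in the run on $D'$, with $\widetilde c_i=c_i$ for coins. Below, $\lambda_i$ also refers to this run. Call $\omega$ *good* if $\widetilde w\ge1$ and, for every $i<q$,

$$c_i\le\tfrac34\lambda_i\quad\text{(coins)},\qquad\qquad0\le\widetilde c_i<2\Delta\quad\text{(tree)}.$$

The condition on $\widetilde w$ fails with probability at most $\delta'$. The coin condition fails with probability at most $ne^{-b/8}\le\delta'$. For the tree, $\zeta\sim\mathrm{Geo}(u)$ satisfies

$$\mathbb Ee^{u\zeta/2}=\frac{(1+y)^2}{1+y+y^2}\le\frac43,\qquad\text{where }y=e^{-u/2}.$$

The tree condition thus fails with probability at most $2n(4/3)^re^{-\varepsilon'\Delta/(2r)}\le4n^2\delta^4\le\delta'$. So $\omega$ is good except with probability $2\delta'$.

For good $\omega$, every batch in the epoch has at least $b/4$ members. By (1) and the choice of $K$, Lemma A.2 applies with parameters $(\varepsilon',\delta')$ to any $\min\{K,n\}$ such batches.

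*Case 1: block $i_0$ has fewer than $b$ clients in $D'$.* Client $j$ takes the place of a padding dummy. With the same randomness in both runs, one batch differs in one member. The transcripts are $(\varepsilon',3\delta')$-close.

*Case 2: block $i_0$ has at least $b$ clients in $D'$.* Couple the list orders so that the order under $D$ is the order under $D'$ with $j$ inserted. Let $v$ be the vector with ones in the carry coordinates $i_0,\dots,q-1$, with $-1$ in the last coordinate, and with zeros elsewhere.

For coin carries with $i_0<q$, we make one adjustment. Toss the coin of $j$ separately and condition on it. Place her first in her block if she stays, and last if she is deferred. Let $c_{i_0}$ count only the other deferred members. This does not change the law of the batches. If she is deferred, set $v_{i_0}=0$.

Now $\omega$ has the same law in both runs. Let $P_\omega$ and $Q_\omega$ be the transcript laws on $D$ and $D'$ given $\omega$, with out-of-range values clipped.

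We first show that

$$\omega+v\approx_{(2\varepsilon',\delta')}\omega.\tag{5}$$

Shifting $\widetilde w$ costs $(\varepsilon',0)$. For the tree, the carries are shifted by adding one to the $r$ variables $\zeta_J$ with $i_0\in J$, which costs $(\varepsilon',0)$. For coins, apply Lemma A.1 with $\beta=1$ and $M_i=\lambda_i+1$, and count the positive signs. This compares $\mathrm{Bin}(\lambda_i,1/2)+1$ with $\mathrm{Bin}(\lambda_i,1/2)$ in all shifted coordinates at total cost $(\varepsilon',\delta')$. Its hypothesis holds because $\chi\ge1$ in case (a). Composition gives (5).

Next, fix a good $\omega$. Compare the run on $D$ using $\omega+v$ with the run on $D'$ using $\omega$. Once block $i_0$ has been appended, the first list equals the second with one *extra* member inserted. At each batch $i_0\le i<q$, the first run leaves one more member than the second, so both remove the same number.

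If the extra member is not removed, the two batches coincide. Otherwise they differ in one member, and the member removed only in the second run becomes the new extra member. The relation between the lists is preserved in either event. In batch $q$, the extra member takes the place of a dummy.

Lemma A.2, averaged over the list orders, now gives $P_{\omega+v}\approx_{(\varepsilon',\delta')}Q_\omega$. Together with (5), this yields

$$\mathbb EP_\omega\ \approx_{(2\varepsilon',\delta')}\ \mathbb EP_{\omega+v}\ \approx_{(\varepsilon',3\delta')}\ \mathbb EQ_\omega.$$

The two transcript laws are therefore $(3\varepsilon',4e\delta')$-close, and $4e\delta'\le\delta$. ∎

**Proof of Theorem 4.3.** There is one epoch, so the dummy cost is $O(\ell/\varepsilon)$. At most $m/2+2\Delta\le m$ clients are waiting at any time, and all are served by time $n$. Hence $\sum_k\xi_k\le nm$.

For privacy, use the coupling above. The argument about the extra member is unchanged when members are removed from the back, so it remains to count the differing batches.

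Measure positions from the front of the list. Appending a block does not move the extra member. A batch $i<q$ differs only if it removes her, which requires her position to exceed $c_i+1$. The new extra member then has position $c_i+1\le2\Delta$. These positions strictly decrease, so at most $2\Delta$ batches before the last one differ.

By the assumption on $m$, Lemma A.2 applies with $2\Delta+1$ differing batches. The rest of the proof is the same. ∎

### A.2 Proof of Theorems 3.2 and 4.1

We first describe the attack. Let $\pi(t)=\lceil t/m\rceil$ be the *period* of time $t$. Take $\mathcal D=\{-1,+1\}$ and $d_0=+1$. Randomized response maps $d$ to a sign with mean $\rho d$, and is $\varepsilon_0$-DP. Client $k$, if present, holds $(-1)^{\pi(k)}$.

Fix integers $L\ge1$ and $1\le s\le\ell/\varepsilon$, and let $A=\lfloor n/(2Lm)\rfloor$. For $a\in[A]$, *segment* $a$ consists of periods $2L(a-1)+1,\dots,2La$. Its tent function is

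$$g_a(i)=\max\left\{0,\ 1-\frac{|i-(2a-1)L|}L\right\}.$$

If period $i$ lies in segment $a$, then $|g_a(i)-g_a(i-1)|=1/L$. Otherwise both values are zero.

Let $G_a$ be a set of $s$ clients in period $(2a-1)L$, where $g_a=1$. Any $m$ consecutive clients meet at most one such group, and $s\le m/8$ by (1). Removing any collection of these groups from $[n]$ therefore leaves a busy roster.

Give a report $y$ published in period $i$ the *score*

$$g_a(i)+\bigl(g_a(i-1)-g_a(i)\bigr)\frac{1-(-1)^iy/\rho}2.\tag{6}$$

Let $Z_a$ be the sum of all scores. Let $N_a$ and $W_a$ be the numbers of reports and of dummies in segment $a$. Both $Z_a$ and $N_a$ can be computed from the per-step counts and sums.

The *mean score* of a report is its expected score given everything that precedes the draw, including the scheduler's choice of source. Let $M_a$ be $Z_a$ minus the sum of the mean scores.

**Lemma A.3.** *The following hold for every scheduler, including one that discards clients or serves them late.*

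*(i) A report on record $d$ in period $i$ has mean score $g_a(i')$, where $i'\in\{i-1,i\}$ satisfies $(-1)^{i'}=d$. In particular, a client $k$ served in her window has mean score $g_a(\pi(k))$.*

*(ii) For each choice of sign,*

$$\Pr\left[\pm M_a\ge s/4\text{ and }N_a\le100Lm\right]\le\exp\left(-\frac{\chi s^2L}{6400m}\right).$$

*Proof.* The last fraction in (6) has mean $0$ if $d=(-1)^i$, and mean $1$ otherwise. A client served in her window during period $i$ has $\pi(k)\in\{i-1,i\}$. This proves (i).

By (2), the same fraction has variance $1/\chi$. It differs from its mean by at most $1/\rho$. The centered scores in segment $a$ are therefore martingale differences with conditional variance $1/(\chi L^2)$ and size at most $B=1/(\rho L)$. Scores outside the segment are zero.

Apply (3) with $x=s/4$ and $V=100m/(\chi L)$. By (1) and (2), $s\chi/\rho\le m$, so $Bx/3\le V$. The probability is thus at most $\exp(-x^2/(4V))$, which is (ii). ∎

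**Proof of Theorem 3.2.** Let $s=\lfloor\ell/(4\varepsilon)\rfloor$. Since $\ell\ge16$, we have $s\ge\ell/(5\varepsilon)$. Consider two data sets that differ by the absence of $s$ clients. By (4) and $\varepsilon\ge\sqrt\delta$, their output laws satisfy

$$Q(E)\le\delta\quad\Longrightarrow\quad P(E)\le(1+s)\delta^{3/4}\le\delta^{3/4}+\tfrac\ell4e^{-\ell/4}<0.1.\tag{7}$$

First remove any $s$ clients from the full roster. The event that fewer than $n$ reports appear is impossible on the full roster. By (7), the scheduler uses at least $s$ dummies on the smaller roster with probability at least $0.9$. Its dummy cost is therefore at least $s/2$.

Now set

$$L=\left\lceil\frac{6400m\ell}{\chi s^2}\right\rceil=O\left(\frac{\varepsilon^2m}{\chi\ell}\right),$$

where (1) absorbs the ceiling. The bound in Lemma A.3(ii) is then at most $\delta$. Take the roster $U=[n]\setminus\bigcup_aG_a$. For $a\in[A]$, define

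$$z_a=\sum_{k\in U}g_a(\pi(k)),\qquad E_a=\left\{N_a\le100Lm\text{ and }Z_a\le z_a+\tfrac34s\right\}.$$

On the roster $U\cup G_a$, every client is served in her window and dummies have nonnegative mean scores. Hence $Z_a\ge z_a+s+M_a$. Lemma A.3(ii) shows that $E_a$ has probability at most $\delta$ on this roster, however many dummies are used. By (7), $\Pr_U[E_a]<0.1$.

On the roster $U$, we have $Z_a\le z_a+W_a+M_a$ and $N_a\le(2L+1)m+W_a$. If $W_a\le s/2$, then $N_a\le100Lm$, and $E_a$ holds unless $M_a>s/4$. Consequently,

$$\Pr\nolimits_U[W_a\le s/2]\le0.1+\delta<\tfrac12,\qquad\text{so}\qquad\mathbb E_UW_a\ge s/4.$$

The segments are disjoint, so the dummy cost is at least $\max\{s/2,\,As/4\}$. Since $A+1\ge n/(2Lm)$, this is

$$\Omega\left(s+\frac{sn}{Lm}\right)=\Omega\left(\frac\ell\varepsilon+\frac{\chi n\ell^2}{\varepsilon^3m^2}\right).\qquad∎$$

**Proof of Theorem 4.1.** An $\varepsilon_0$-DP randomizer is also $1$-DP, so Theorem 3.1(a) gives the upper bound.

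For the lower bound, keep $s=\lfloor\ell/(4\varepsilon)\rfloor$. The cost is at least $s/2$ as before. Take $L=1+\lceil64m\ell/s^2\rceil=O(\varepsilon^2m/\ell)$, and define the segments, groups and roster $U$ for this $L$. Give every report in period $i$ the score $g_a(i)$, ignoring its content. Let $Z_a$ be the total score.

Let $Y$ be the total score of the clients in $U$. It has the same law on the rosters $U$ and $U\cup G_a$. Its terms are independent, at most $2Lm$ of them are nonconstant, and each has range at most $1/L$. Hoeffding's inequality gives

$$\Pr[\pm(Y-\mathbb EY)\ge s/8]\le e^{-s^2L/(64m)}\le\delta.$$

Let $E_a=\{Z_a\le\mathbb EY+3s/8\}$. On $U\cup G_a$, each member of $G_a$ scores at least $1-1/L\ge1/2$. Thus $Z_a\ge Y+s/2$, and $E_a$ has probability at most $\delta$. By (7), $\Pr_U[E_a]<0.1$.

On $U$ we have $Z_a\le Y+W_a$. It follows that $\Pr_U[W_a\le s/4]\le0.1+\delta$, and so $\mathbb E_UW_a\ge s/8$. The cost is again $\Omega(s+sn/(Lm))$, which is the stated bound. ∎

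### A.3 Proof of Theorem 4.2 and Corollary 4.4

**Proof of Theorem 4.2.** Use the scores (6) with

$$s=\lfloor1/\varepsilon\rfloor,\qquad L=\left\lceil\frac{38400m}{\chi s^2}\right\rceil=O\left(\frac{\varepsilon^2m}\chi\right).$$

The bound in Lemma A.3(ii) is at most $e^{-6}$. The assumption $m^2\le c\chi n/\varepsilon^2$ gives $A\ge1$, and hence $A\ge n/(4Lm)$. Draw the roster $U$ by removing each group $G_a$ from $[n]$ independently with probability $1/2$.

*The bias that a scheduler can create.* Let $\sigma_{a,k}$ be the mean score of client $k$ for tent $a$, with $\sigma_{a,k}=0$ if she is discarded. Define

$$X_a=W_a+\sum_{k\in U}\left|\sigma_{a,k}-g_a(\pi(k))\right|,\qquad z_a=\sum_{k\in[n]\setminus G_a}g_a(\pi(k)).$$

The other groups lie outside the support of $g_a$. Therefore

$$\left|Z_a-z_a-s\mathbf 1[G_a\subseteq U]\right|\le X_a+|M_a|.\tag{8}$$

We bound each client's contribution to $\sum_aX_a$. A client served in her window contributes nothing. A discarded client contributes at most $1$, because the tents have disjoint supports.

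For a late client, Lemma A.3(i) gives $\sigma_{a,k}=g_a(i')$, where $i'$ does not depend on $a$ and $0\le i'-\pi(k)\le\xi_k/m+1\le2\xi_k/m$. Between consecutive periods at most one tent changes, and it changes by $1/L$. She therefore contributes at most $2\xi_k/(Lm)$. Altogether,

$$\sum_aX_a\le W+\frac2{Lm}\sum_k\xi_k\mathbf 1[\xi_k\ge m].\tag{9}$$

*The bias that privacy requires.* Choose $a\in[A]$ uniformly, and guess that $G_a$ is present exactly when $Z_a>z_a+s/2$. Condition on $a$ and on the other groups, and apply (4) to the two possible guesses. Since $s\varepsilon\le1$ and $s\delta\le\sqrt\delta$, the error probability is at least

$$\frac{1-es\delta}{1+e}>0.26.$$

By (8), and because $W_a\le X_a$, an error requires one of three events:

1. $X_a\ge s/4$;
2. segment $a$ contains more than $99Lm$ reports of real clients;
3. $|M_a|\ge s/4$ and $N_a\le100Lm$.

The second event has probability at most $n/(99LmA)\le4/99$. The third has probability at most $2e^{-6}$. So the first has probability at least $1/5$, and

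$$\mathbb E\sum_aX_a\ge\frac{As}{20}\ge\frac{ns}{80Lm}.$$

Some fixed roster attains this bound. By (9), on that roster either $\mathbb EW\ge ns/(160Lm)$ or $\mathbb E\sum_k\xi_k\mathbf 1[\xi_k\ge m]\ge ns/320$. Substituting $s\ge1/(2\varepsilon)$ and the bound on $L$ gives the two alternatives. ∎

**Proof of Corollary 4.4.** For the first claim, apply Theorem 4.3 with $m=\Theta(\log^3n)$. The rosters in question are busy at this scale when $n$ is large.

For the second, suppose the expected waste is at most $\log^un$ for a constant $u>0$. Apply Theorem 4.2 with $m=\lfloor\sqrt n/\log^un\rfloor$. For large $n$ its hypotheses hold, and its data set has a roster of the stated kind. The first alternative would give waste $\Omega(\log^{2u}n)$, so the second must hold. Finally, $\xi_k^p\ge m^{p-1}\xi_k\mathbf 1[\xi_k\ge m]$ gives $\frac1n\mathbb E\sum_k\xi_k^p=\Omega(m^{p-1})$. ∎
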